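# The critical margin for semi-supervised learning in the plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Nowak and Zhu showed that $m$ unlabeled points improve regression under a cluster assumption when the margin $\gamma$ between cluster boundaries exceeds the sample spacing by a logarithmic factor. They concluded that nothing is gained at smaller margins. We determine how far their margin condition can be relaxed in the plane, for Lipschitz boundaries and smoothness $\alpha>1$. The critical margin lies below the spacing $m^{-1/2}$ and depends on the number of mixture components. With $n$ labels and $m\ge n^2$, it equals, up to powers of $\log\log m$,

$$m^{-1/2}(\log m)^{-1/2}\ \text{ for two components},\qquad m^{-1/2}(\log m)^{-1/4}\ \text{ for any fixed larger number}.$$

Above it, a semi-supervised learner attains the rate of a learner that knows the clusters. Below it, no learner improves on the supervised rate. These conclusions follow from finite sample bounds showing that the resolution at which clusters can be learnt deteriorates roughly exponentially in a power of $1/(m\gamma^2)$.

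## 1 Introduction

Semi-supervised learning (SSL) under the cluster assumption uses unlabeled points to find the sets on which the target function is smooth. Singh, Nowak and Zhu [1] measured the difficulty of this task by a margin $\gamma$, the smallest distance between cluster boundaries.

The plane is the lowest dimension in which their regression bounds show a gain. There, their learner attains the clairvoyant rate $n^{-\alpha/(\alpha+1)}$, up to logarithms, if $|\gamma|>C_o m^{-1/2}\log m$ and $m\gg n^4$. For smaller margins they give the supervised rate $n^{-1/2}$, and their Table 1 records that SSL does not help. Their lower bounds, however, apply only to supervised learners.

In this paper we prove a lower bound for all semi-supervised learners in this planar model, and construct a learner that nearly matches it. Unlabeled data remain useful at margins that are a vanishing fraction of the sample spacing. They stop being useful earlier if three components are allowed rather than two.

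A heuristic explains why. A gap of width $\gamma$ removes about $m\gamma w$ points from a square of side $w$, while the count in that square fluctuates by about $w\sqrt m$. The squared signal-to-noise ratio is $m\gamma^2$ at every scale, and there are about $\log m$ scales to combine. With three components, a thin dense cluster can lie between two gaps and replace exactly the mass that they remove. Counts then carry almost no signal, but close pairs of points still contribute $(m\gamma^2)^2$ per scale. This suggests the exponents $1/2$ and $1/4$.

Later analyses of density-based SSL [2] and clustering [3, 4] also assume separations at least as large as the sample spacing. The closest work in technique concerns detecting a path of elevated mean $\mu$ in an $N\times N$ Gaussian lattice. Arias-Castro, Candès, Helgason and Zeitouni [5] and Chatterjee and Zeitouni [6] show that detection is possible for $\mu\gg(\log N)^{-1/2}$ and impossible for $\mu\ll(\log N)^{-1}(\log\log N)^{-1/2}$. Their lower bound uses the unpredictable paths of [7, 8]. The ideas of combining scales and of bounding a second moment under a multiscale prior come from this work, and our two-component case is its closest analogue.

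Three further steps are needed here. The prior of [5] randomizes all scales equally, and the resulting bound loses a power of the logarithm, so we use unequal amplitudes. The hardest three-component perturbations have mean zero, and their cancellation must be retained inside an exponential moment. Finally, a learner must identify the regions between several boundaries that may repeatedly approach and leave one another. Detecting the boundaries is not enough for this.

Section 2 describes the model and Section 3 the procedure for learning the decision sets. Section 4 states the risk bounds, and Section 5 derives the critical margin. Section 6 contains concluding remarks and Section 7 the proofs.

## 2 Model distributions under the cluster assumption

We use the model of [1] on $[0,1]^2$, with $|Y|\le1$. Fix $K\ge2$, $\alpha>1$ and positive constants $L,a,b,B,\kappa$. The marginal density is a mixture $p=\sum_k a_kp_k\mathbf 1_{C_k}$ of at most $K$ components, with weights $a_k\ge a$. We assume the following.

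1. The support is $C_k=\{x:g_k^{(1)}(x_1)\le x_2\le g_k^{(2)}(x_1)\}$, where the boundary functions $g_k^{(i)}:[0,1]\to[0,1]$ are $L$-Lipschitz.
2. The function $p_k$ is defined on the square, takes values in $[b,B]$, has Hölder-$\alpha$ norm at most $\kappa$, and integrates to one over $C_k$.
3. The regression function $f_k$ of component $k$ is the restriction to $C_k$ of a function with Hölder-$\alpha$ norm at most $\kappa$.

For $\gamma\neq0$, the class $\mathcal P_K(\gamma)$ requires any two boundary functions to differ by at least $|\gamma|$ at every point. The supports are disjoint if $\gamma>0$, and some overlap if $\gamma<0$. The displayed definition in [1] is written with a sup-norm, but its text and proofs use this minimal width. Our lower bound uses distributions with margin exactly $\gamma$.

The boundaries can be ordered as $h_1<h_2<\cdots$. We call the regions into which they cut the square *layers*. Each decision set of [1] is a union of layers. On each layer in the support, $f^*(x)=\mathbb E[Y|X=x]$ agrees with a function in a fixed Hölder-$\alpha$ ball.

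The minimax risk with $n$ labeled and $m$ unlabeled points is

$$\mathcal M(n,m,\gamma)=\inf_{\widehat f}\sup_{\mathcal P_K(\gamma)}\mathbb E\int(\widehat f-f^*)^2p.$$

The learner may use $\gamma$ and the class constants. Throughout,

$$\varepsilon=\min(m\gamma^2,1/2),\qquad r=\begin{cases}1&K=2,\\2&K\ge3.\end{cases}$$

Positive constants $c,C$ depend only on the class constants and may change between occurrences. We take $\alpha>1$ because this is when the clairvoyant rate is faster than $n^{-1/2}$.

## 3 Learning Decision Sets

At the margins of interest, neighboring sample points can lie in different clusters. We therefore replace connectivity by two steps.

1) *Boundary localization.* Every Lipschitz graph has many nearly straight pieces at different scales, and these can be described with a bounded number of bits per piece. We test thin strips around candidate pieces and take a majority vote. The tests use counts when $K=2$ and close pairs when $K\ge3$. Related uses of strips and of multiscale flatness appear in [9, 10].

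2) *Layer identification.* At each location we estimate the sum of the squared jumps of $p$ below it. Squared jumps cannot cancel, so this sum increases by a fixed amount at every boundary. It distinguishes the layers even when individual boundaries cannot be resolved.

**Lemma 1.** *Let $m\ge3$. There is a randomized procedure that uses only the unlabeled data and partitions the square into at most $C$ cells, with the following property. For every distribution in $\mathcal P_K(\gamma)$, with probability at least $1-C/m$, each cell lies in a single layer after removal of a set of total area at most*

$$Cm^{-1/2}(\log m)^C\exp(C\varepsilon^{-r}).$$

Section 7.1 gives the procedure in full and proves the lemma.

## 4 SSL Performance and the Limits of Unlabeled Data

Least squares on the cells of Lemma 1 gives the upper bound.

**Theorem 1.** *In the model of Section 2, for all $n\ge1$, $m\ge3$ and $\gamma\ne0$,*

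$$\mathcal M(n,m,\gamma)\le C\Big[n^{-\frac{\alpha}{\alpha+1}}+\min\Big\{n^{-1/2},\ m^{-1/2}(\log m)^C\exp(C\varepsilon^{-r})\Big\}\Big].$$

Our main result shows that the exponential factor cannot be avoided. We call the class constants *nondegenerate* if $b\le1$, $a$ is sufficiently small, and $B,\kappa$ are sufficiently large, in terms of $L$ alone.

**Theorem 2.** *Suppose the class constants are nondegenerate. There is $\varepsilon_0>0$ such that, for $m\ge n\ge1$ and either sign of $\gamma$ with $0<m\gamma^2\le\varepsilon_0$,*

$$\mathcal M(n,m,\gamma)\ge c\Big[n^{-\frac{\alpha}{\alpha+1}}+\min\Big\{n^{-1/2},\ m^{-1/2}\exp\Big(\frac{c\,\varepsilon^{-r}}{\log^2(1/\varepsilon)}\Big)\Big\}\Big].$$

The proofs are in Sections 7.2 and 7.3. Taking $m=n$ in Theorem 2 also shows that supervised learners have risk at least $cn^{-1/2}$ whenever $n\gamma^2\le\varepsilon_0$.

## 5 The Critical Margin for Regression

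**Corollary 1.** *Suppose the class constants are nondegenerate, $m\ge n^2$, and $m$ is sufficiently large.*

*(i) If $|\gamma|\ge Cm^{-1/2}(\log m)^{-1/(2r)}$, then $\mathcal M\le Cn^{-\alpha/(\alpha+1)}$.*

*(ii) If $0<|\gamma|\le cm^{-1/2}(\log m)^{-1/(2r)}(\log\log m)^{-1/r}$, then $\mathcal M\asymp n^{-1/2}$.*

Indeed, in case (i) the last term in Theorem 1 is at most $Cm^{-\alpha/(2\alpha+2)}\le Cn^{-\alpha/(\alpha+1)}$. In case (ii) the exponential in Theorem 2 is at least $\sqrt m$.

| Range of $z=\lvert\gamma\rvert\sqrt m$ | Bound in [1] | Minimax rate, $K=2$ | Minimax rate, $K\ge3$ |
|---|---|---|---|
| $C(\log m)^{-1/4}\le z<C_o\log m$ | $n^{-1/2}$ | $n^{-\alpha/(\alpha+1)}$ | $n^{-\alpha/(\alpha+1)}$ |
| $C(\log m)^{-1/2}\le z\le c(\log m)^{-1/4}(\log\log m)^{-1/2}$ | $n^{-1/2}$ | $n^{-\alpha/(\alpha+1)}$ | $n^{-1/2}$ |
| $0<z\le c(\log m)^{-1/2}(\log\log m)^{-1}$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

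Table 1: Rates under the conditions of Corollary 1. All three rows lie in the range where [1] reports no gain from SSL.

## 6 Concluding Remarks

In the plane, the margin condition of [1] can be relaxed by a factor $(\log m)^{5/4}$ for any fixed $K\ge3$, and by $(\log m)^{3/2}$ for $K=2$. Neither exponent can be increased. Our bounds leave a factor $(\log\log m)^{1/r}$ in the critical margin undetermined. We have not treated higher dimensions or growing $K$, and we make no claim of computational efficiency.

## 7 Proofs

From now on we write $\gamma$ for $|\gamma|$ and specify the sign in words.

### 7.1 Proof of Lemma 1

We use only a lower bound on the distance between boundaries, so we may decrease $\gamma$ until $\varepsilon=m\gamma^2$. We may also take $L$ to be a positive integer. Set

$$T=\lceil C_0\varepsilon^{-r}+\log\log m\rceil,$$

where $C_0$ will be large. We may assume that $m$ is large and that $\varepsilon^{-r}\le c_0\log m$, with $c_0$ a small constant chosen last. Otherwise the area bound exceeds one for a suitable $C$. The scales $s_1,s_2,u,v$ introduced below are at most $\gamma e^{CT}$, and hence at most $\gamma^{3/4}$.

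By drawing Poisson sample sizes, we obtain two independent Poisson processes of intensity $(m/3)p$. The sample is too small for this with probability at most $e^{-cm}$. Extend $p$ by zero above and below the square. Since $\alpha>1$, $p$ is Lipschitz on each layer.

**1) Squared jumps.** Let $e_i(x_1)$ be the squared jump of $p$ across $h_i$. It is Lipschitz and lies in $[e_0,B^2]$, where $e_0=(ab)^2$. Put $\eta=e_0/(100K)$.

Fix a large integer $A$. Take a dyadic grid whose side $\beta$ is the largest power of two not exceeding $\gamma/(A+L+2)$. Call its squares *pixels*. For a pixel $z$, let $z^+=z+(0,A\beta)$, and let $N_z$ be its count in the Poisson process being used. With $\lambda=m\beta^2/3\asymp\varepsilon$, define the collision statistic (compare [11])

$$U_z=\frac{(N_{z^+}-N_z)^2-N_{z^+}-N_z}{A\lambda^2}.$$

For independent Poisson counts with means $s,t$, the numerator has mean $(s-t)^2$ and variance $2(s+t)^2+4(s-t)^2(s+t)$. Each $U_z$ shares a count with only two others. Writing $\bar p_z$ for the average of $p$ on $z$, we get, for any set $S$ of pixels,

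$$\mathbb EU_z=\frac{(\bar p_{z^+}-\bar p_z)^2}{A}\ge0,\qquad \operatorname{var}\sum_{z\in S}U_z\le C|S|\varepsilon^{-2}.\tag{1}$$

Say that $z$ *straddles* $h_i$ if its graph meets the convex hull of $z\cup z^+$. Such a pixel lies within vertical distance $\gamma$ of $h_i$ and straddles no other boundary.

In one pixel column, at most $A+L+2$ pixels straddle $h_i$. For at least $A-L-2$ of them, $z$ is entirely below $h_i$ and $z^+$ entirely above it. Each of these has mean $(e_i+O(\gamma))/A$, and every mean is at most $B^2/A$. A pixel that straddles nothing has mean $O(\gamma^2)$. Thus, for $A$ and then $m$ large, in the pixel column containing $x_1$,

$$\Big|\sum_{z\text{ straddling }h_i}\mathbb EU_z-e_i(x_1)\Big|\le\eta,\qquad \sum_{z\text{ straddling nothing}}\mathbb EU_z\le\eta.\tag{2}$$

**2) Nearly straight pieces.**

**Lemma 2.** *Let $h$ be $L$-Lipschitz on a dyadic interval $I_0$. There are dyadic subintervals $I_1,\dots,I_T$ with disjoint interiors, and affine functions $\ell_1,\dots,\ell_T$, such that*

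$$|I_i|\ge2^{-(2L+1)T}|I_0|,\qquad |h-\ell_i|\le5|I_i|/T\ \text{ on }I_i.$$

*As $h$ ranges over functions whose graphs start in a given dyadic square with base $I_0$, at most $C_L^T$ lists $(I_i,\ell_i)_{i\le T}$ are needed. Here $C_L$ depends only on $L$.*

*Proof.* Let $s(Q)$ be the slope of the chord of $h$ over a dyadic interval $Q$. Call $Q$ flat if, for every $k\ge1$, all its dyadic descendants at depth $k$ have slope at most $s(Q)+k/T$.

On a flat interval, $h$ differs from its chord by at most $|Q|\sum_kk2^{-k}/T=2|Q|/T$. To see the upper bound at a dyadic point, decompose the part of $Q$ to its left into dyadic intervals of distinct depths. The part to its right gives the lower bound, and continuity covers the other points.

Start at $I_0$. From an interval that is not flat, move to a descendant that violates the condition. From a flat interval, move to a half with the larger slope and record the other half. Slopes never decrease and lie in $[-L,L]$, so moves of the first kind have total depth at most $2LT$. We therefore record $T$ intervals within depth $(2L+1)T$.

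Let $Q_i$ be the parent of the recorded interval $I_i$. Define $\ell_i$ by rounding the endpoint values of the chord over $Q_i$ to multiples of $|I_i|/T$. Then $|h-\ell_i|\le5|I_i|/T$ on all of $Q_i$.

The intervals are determined by a binary word of length $(2L+1)T$ and a subset of its positions. Given the intervals, there are at most $(CT|I_0|/|I_1|)^2$ choices for $\ell_1$. Since $Q_i\subset Q_{i-1}$, there are at most $(C|I_{i-1}|/|I_i|)^2$ choices for $\ell_i$ given $\ell_{i-1}$. The product telescopes, which proves the count. □

Call such a list a *chain* with root $I_0$. Each pair $(I,\ell)$ in it defines a *tile*, consisting of the strip

$$P=\{x:x_1\in I,\ |x_2-\ell(x_1)|\le w\},\qquad w=6|I|/T,$$

and its vertical translates $P^\pm=P\pm(0,2w)$. If the chain follows $h$, then $P$ contains all points over $I$ within vertical distance $|I|/T$ of $h$. The whole tile lies within vertical distance $23|I|/T\le|I|$ of $h$.

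Put $M=T2^{(2L+1)T}$. Let $s_1\ge M\gamma$ and $s_2\ge(2L+1)Ms_1$ be the smallest such powers of two. We use roots of length $s_1$ or $s_2$. All tiles have $|I|/T\ge\gamma$, and those with root length $s_2$ have $|I|/T\ge(2L+1)s_1$.

**3) Boundary localization.** Using the first Poisson process, we define when a tile *fires*. With $\delta=C/C_0$, the test will have two properties.

- (a) A tile farther than $\gamma$ from all boundaries fires with probability at most $\delta$.
- (b) For every boundary $h$ and dyadic interval $I_0$ of length $s_2$, some chain rooted inside $I_0$ lies within vertical distance $(2L+2)s_2$ of $h$, and each of its tiles fires with probability at least $1-\delta$.

*Case $K\ge3$.* A tile fires if $(\beta/|I|)\sum_{z\subset P}U_z\ge e_0/2$. By (1), this statistic has variance at most $C/(T\varepsilon^2)$. By (1) and (2), its mean is at most $\eta$ in situation (a), and at least $e_0-\eta$ on a chain following $h$. Chebyshev's inequality gives both properties.

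*Case $K=2$.* Estimate the average density on $P,P^+,P^-$ by normalized counts. The tile fires if the range of the three estimates is at least $ab\gamma/(4w)$. Each estimate has variance at most

$$\frac{C}{mw|I|}\le\frac{C}{T\varepsilon}\Big(\frac\gamma w\Big)^2.$$

Within a tile, the density on each layer is constant up to $O(s_2)=o(\gamma/w)$. This gives (a). For (b), it suffices to find a chain on whose tiles the three means have range at least $ab\gamma/(2w)-O(s_2)$.

Suppose first that $h$ comes within $s_2$ of the lowest boundary somewhere over $I_0$, possibly by being that boundary. Follow the lowest boundary with root $I_0$. Then $P^-$ has density zero, while $P$ contains a band of height $\gamma$ with density at least $ab$. This gives the required range. The highest boundary is treated in the same way.

Otherwise $h\in\{h_2,h_3\}$, and tiles following $h$ miss $h_1$ and $h_4$. There are two possibilities.

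- If $h_3-h_2\le(2L+1)s_1$ throughout $I_0$, follow $h$ with root $I_0$. Each $P$ contains both curves. Let $q_-,q_+\ge ab$ be the densities below and above them, up to $O(s_2)$. For a gap, the mean on $P$ is at most $\max(q_-,q_+)-ab\gamma/(2w)+O(s_2)$. For an overlap, it is at least $\min(q_-,q_+)+ab\gamma/(2w)-O(s_2)$.
- If not, then $h_3-h_2>s_1$ throughout some dyadic subinterval of length $s_1$. Follow $h$ with that root. The tiles meet no other boundary, so the means on $P^\pm$ differ by at least $ab-O(s_2)$.

This proves (a) and (b) in both cases.

A chain fires if at least half its tiles fire. Its tiles use disjoint columns and are independent. Hence a chain whose tiles all satisfy (a), or a chain supplied by (b), gives the wrong answer with probability at most $(4\delta)^{T/2}$.

Let $\nu$ be a power of two in $[3\log_2m,6\log_2m)$, and put $u=\nu s_2$. Divide $[0,1]\times[-1,2]$ into closed squares $Q$ of side $u$. Let $Q^*$ be $Q$ extended by $(3L+2)u$ upwards and downwards. Each of the $\nu$ columns of width $s_2$ in $Q^*$ votes for $Q$ if some chain rooted in that column and contained in $Q^*$ fires. Flag $Q$ if at least half the columns vote for it.

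A column has at most $C\nu(s_2/s_1)^2C_L^T\le C_1^T$ candidate chains. The constant $C_1$ depends only on $L$, because $\nu\le9e^T$. Choose $C_0$ so that $C_1\sqrt{4\delta}\le1/16$.

If a boundary meets $Q$, each column then votes with probability at least $15/16$. If all boundaries are farther than $\gamma$ from $Q^*$, each votes with probability at most $1/16$. The votes are independent, so in either situation the majority errs with probability at most $2^{-\nu}\le m^{-3}$. There are at most $m^2$ squares.

Let $\mathcal S$ be the union of the flagged squares and their vertical neighbors. With probability at least $1-1/m$, the set $\mathcal S$ contains every straddling pixel and meets every vertical line in length at most $Cu$. Condition on a first process for which this holds.

**4) Layer identification.** Let $v$ be the smallest power of two exceeding $C_2\nu u\varepsilon^{-2}$. Divide the unit square into squares $R$ of side $v$, and split the base of each into $\nu$ equal intervals $I$. Using the second process, compute for each $I$

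$$\frac{\beta}{|I|}\sum\{U_z:\ z\subset\mathcal S,\ z\text{ lies over }I\text{ and below }R\}.$$

Let $\widehat V(R)$ be the median of these $\nu$ independent statistics, clipped to $[0,2KB^2]$. By (1), each has variance at most $Cu/(|I|\varepsilon^2)\le C/C_2$.

Call $R$ *clean* if it is farther than $\gamma$ from every boundary. The other squares have total area at most $Cv$. Suppose $R$ is clean and has exactly $i$ boundaries below it, and put $V_i=\sum_{j=1}^ie_j$. By (2), each statistic has mean within $(2K+1)\eta+O(v)$ of $V_i(x_1)$, for every $x\in R$. For large $C_2$, Chebyshev's inequality and the preceding majority bound show that, with probability at least $1-1/m$,

$$|\widehat V(R)-V_i(x_1)|\le e_0/10\qquad\text{for all clean }R\text{ and }x\in R.$$

Divide $[0,1]$ into a fixed number of intervals so short that every $V_i$ varies by at most $e_0/10$ on each. Put two points in the same cell if their first coordinates lie in the same interval and their values of $\lfloor2\widehat V/e_0\rfloor$ agree. There are at most $C$ cells.

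Over one interval, clean points in different layers have values of $\widehat V$ differing by at least $7e_0/10$. They therefore lie in different cells. Since $v\le\gamma e^{CT}$, the lemma follows. ■

### 7.2 Semi-Supervised Learning Upper Bound

We use two standard facts. First, for bounded responses, least squares over a finite, uniformly bounded class $\mathcal F$ satisfies [12, Theorem 7.1]

$$\mathbb E\|\widehat f-f^*\|_{L^2(p)}^2\le2\min_{f\in\mathcal F}\|f-f^*\|_{L^2(p)}^2+C\frac{1+\log|\mathcal F|}{n}.$$

Second, a Hölder-$\alpha$ ball on the square has a sup-norm $\delta$-net of log-cardinality $O(\delta^{-2/\alpha})$. For bounded $L$-Lipschitz functions on $[0,1]$ the corresponding bound is $O(\delta^{-1})$ [13].

Take a Hölder net with $\delta=n^{-\alpha/(2\alpha+2)}$. Let $\mathcal F$ consist of the functions that agree with a member of this net on each cell of Lemma 1. This class is independent of the labeled data, and $\log|\mathcal F|\le C\delta^{-2/\alpha}$. On the event in Lemma 1, its approximation error is at most $\delta^2$ plus a constant times the removed area. The complementary event costs $C/m$. This gives Theorem 1 with the second term of the minimum.

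For the first term, ignore the unlabeled data. Choose at most $2K$ boundaries from an $n^{-1/2}$-net, and use a member of the Hölder net on each resulting layer. This class has log-cardinality at most $C(\sqrt n+\delta^{-2/\alpha})$ and approximation error at most $C(n^{-1/2}+\delta^2)$. Using the learner with the smaller bound proves the theorem. ■

### 7.3 Semi-Supervised Learning Lower Bound

We hide the boundaries by adding a random Lipschitz function to them. The next two lemmas construct this function, with lengths measured in units of $\gamma$.

Let $\Lambda(t)=(1-|t|)_+$. For independent coefficients $\xi_k\in[-1/2,1/2]$, write

$$W_\ell(t)=\sum_{k\ge1}\xi_k\Lambda(t/\ell-k).$$

This function vanishes for $t\le0$, is bounded by $1/2$, and is $(1/\ell)$-Lipschitz. Its restrictions to the blocks $[k\ell,(k+1)\ell]$ are independent for even $k$, and also for odd $k$. Different copies of $W_\ell$ below are independent. Constants may depend on a small number $\theta>0$, fixed in Section 7.3.3.

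#### 7.3.1 A random curve that rarely meets a given curve

Fix an integer $J\ge2$. For $1\le j\le J$, let $\pi(j)$ be the largest power of two dividing $j$, and put $\pi(0)=J$. Using uniform coefficients, define

$$g_c=\sum_{j=0}^J\sigma_j2^jW_{2^j},\qquad \sigma_j=\frac{\theta\,\pi(j)}{3J\log_2J}.$$

Since $\sum_j\sigma_j\le\theta$, the function $g_c$ is $\theta$-Lipschitz and bounded by $\theta2^J$. Any $l$ consecutive indices include one with $\pi(j)\ge l/2$, and hence one with

$$\sigma_j\ge\frac{c\,l}{J\log J}.\tag{3}$$

**Lemma 3.** *For every function $h$ and every integrable $\Gamma\ge0$,*

$$\mathbb E\prod_{t=1}^{2^J}\big(1+\Gamma(g_c(t)-h(t))\big)\le\sum_{k\ge0}\big(C\|\Gamma\|_1J\log^2J\big)^k.$$

*Proof.* For $S=\{t_1<\dots<t_k\}\subset\{1,\dots,2^J\}$, write $(g_c(t))_{t\in S}=A_S\xi$, where $\xi$ is uniform on a unit cube. Put $D(S)=\det(A_SA_S^\top)^{1/2}$ and $D(\emptyset)=1$.

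By Ball's theorem [14], central sections of a unit cube of codimension $k$ have volume at most $2^{k/2}$. Parallel sections are no larger, by the Brunn–Minkowski inequality. Thus $A_S\xi$ has density at most $2^{k/2}/D(S)$. After expanding the product, it suffices to show that

$$\sum_{|S|=k}D(S)^{-1}\le(CJ\log^2J)^k.\tag{4}$$

Put $t_0=0$, $d_i=t_i-t_{i-1}$, and $d_0=d_{k+1}=2^J$. Let $i\ge1$ be the first index with $d_i\le d_{i+1}$. Delete $t_i$ to obtain $S'$. Write $s=t_{i-1}$ and $d=d_i$. Let $\rho$ be the smaller of the two gaps adjacent to $s$ in $S'\cup\{0\}$, with missing gaps again set to $2^J$. Then $d\le\rho\le2^J$, and $\rho$ depends only on $S'$ and $i$. We claim that

$$D(S)\ge D(S')\,\frac{c\,d\,(1+\log_2(\rho/d))}{J\log J}.\tag{5}$$

The factor gained by $D$ when $t_i$ is added is the distance from row $t_i$ of $A_S$ to the span of the other rows. If a real coefficient vector $\xi$ generates a function $f$ that vanishes on $S'$, this distance is at least $|f(t_i)|/\|\xi\|_2$.

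Suppose $\rho\ge16d$, and take any $j$ with $d\le2^j\le\rho/4$. Use only level $j$. Give $f$ the value $y-s$ at each knot $y\in2^j\mathbb Z$ in $(s-2^j,s+d+2^j)$, and the value zero at the other knots. Only positive knots get nonzero values, because either $s=0$ or $s\ge\rho$.

Then $f(s)=0$, $f(t_i)=d$, and $f$ vanishes at distance at least $3\cdot2^j$ from $s$. In particular it vanishes on $S'$. At most three coefficients are nonzero, each of size at most $2/\sigma_j$. The distance is therefore at least $d\sigma_j/4$. There are at least $\frac14\log_2(\rho/d)$ consecutive admissible values of $j$, so (3) gives (5).

Suppose instead that $\rho<16d$. Every point of $S'\cup\{0\}$ is at distance at least $d$ from $t_i$. Choose $j$ with $d/4<2^j\le d/2$, or $j=0$ if $d=1$. The single hat at a knot nearest to $t_i$ vanishes on $S'$ and gives distance at least $d\sigma_j/8$. Now (3) with $l=1$ gives (5).

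For fixed $S'$ and $i$, summing over $d$ therefore multiplies $D(S')^{-1}$ by at most

$$CJ\log J\sum_{d=1}^{\rho}\frac1{d(1+\log_2(\rho/d))}\le CJ\log^2J.$$

Repeat the deletion until the set is empty. After a deletion at index $i$, the gaps $d_1>\dots>d_{i-1}$ are unchanged, so the next index is at least $i-1$. The current size minus the deletion index is thus a nonincreasing sequence in $\{0,\dots,k-1\}$. There are at most $4^k$ such sequences. For each one, rebuilding $S$ by successive insertions contributes at most $(CJ\log^2J)^k$. This proves (4). □

#### 7.3.2 Cancellation for perturbations of mean zero

Let $j_0$ be the largest integer with $8^{j_0}\le\varepsilon^{-1/2}$. Using coefficients with a fixed smooth density supported in $[-1/2,1/2]$, define

$$g_f=\sum_{j=0}^{j_0}w_j,\qquad w_j=\theta8^jW_{16^j}.$$

This function is $2\theta$-Lipschitz and bounded by $\theta\varepsilon^{-1/2}$. Averaging over it replaces a mean-zero interaction of size $\varepsilon$ by a nonnegative one of integral $O(\varepsilon^2)$.

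**Lemma 4.** *Fix a bounded function $\psi$ supported in $[0,3]$ with $\int\psi=0$, and put $\Phi(y)=\int\psi(z)\psi(z+y)\,dz$. Let $0\le\varepsilon_1\le C\varepsilon$. For sufficiently small $\varepsilon$, every continuous function $V$ and every $R>0$,*

$$\mathbb E\exp\Big(\varepsilon_1\int_0^R\Phi(V+g_f)\,dt\Big)\le\exp\Big(1+C\varepsilon^{5/2}\int_0^R\mathbf 1\{|V|\le C\varepsilon^{-1/2}\}\,dt\Big).$$

*Proof.* The range $t\le16^{j_0}$ contributes at most $C\varepsilon^{1/3}\le1$ to the exponent. All integrals in $t$ below are over the remaining range. There $w_j(t)/(\theta8^j)$ is a convex combination of two independent coefficients, one with weight at least $1/2$. The density $\phi_{j,t}$ of $w_j(t)$ therefore satisfies

$$\|\phi_{j,t}\|_\infty\le C8^{-j},\qquad\|\phi_{j,t}''\|_\infty\le C8^{-3j}.\tag{6}$$

We first integrate out one level. Suppose $2\cdot16^j\|F\|_\infty\le1$, and let $Z_k$ be the integral of $F(t,V(t)+w_j(t))$ over the $k$-th block of length $16^j$. Cauchy–Schwarz between even and odd blocks gives $\mathbb Ee^{\sum Z_k}\le\prod_k(\mathbb Ee^{2Z_k})^{1/2}$. Apply $e^y\le1+y+y^2$ for $|y|\le1$, and then Cauchy–Schwarz to $Z_k^2$. This yields

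$$\mathbb E\exp\int F(t,V+w_j)\,dt\le\exp\int\mathbb E\big[(F+2\cdot16^jF^2)(t,V+w_j)\big]\,dt.\tag{7}$$

Accordingly, put $F_0(t,y)=\varepsilon_1\Phi(y)$ and

$$F_{j+1}(t,y)=\mathbb E\big[(F_j+2\cdot16^jF_j^2)(t,y+w_j(t))\big].$$

Write $F_j=\varepsilon_1\Phi_j+\Gamma_j$, where $\Phi_j(t,y)=\mathbb E\Phi(y+\sum_{i<j}w_i(t))$. Then $\Gamma_j\ge0$, and both terms vanish for $|y|>C8^j$.

The function $\Phi$ is even and has integral zero. It is thus the second derivative of a bounded, compactly supported function, and (6) gives $|\Phi_j|\le C8^{-3j}$.

Let $\mu_j=\sup_t\int\Gamma_j(t,y)\,dy$. The function $\Gamma_{j+1}$ is obtained by averaging translates of the nonnegative function $\Gamma_j+2\cdot16^jF_j^2$ against $\phi_{j,t}$. Hence $\Gamma_j\le C8^{-j}\mu_j$ for every $j$, and

$$\mu_0=0,\qquad\mu_{j+1}\le\mu_j+C_3\big(\varepsilon^22^{-11j}+2^j\mu_j^2\big).$$

Since $2^{j_0}\le\varepsilon^{-1/6}$, induction gives $\mu_j\le3C_3\varepsilon^2$ for $j\le j_0+1$ when $\varepsilon$ is small. In particular,

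$$16^j\|F_j\|_\infty\le C(\varepsilon+2^j\varepsilon^2)\le1/2.$$

We may therefore apply (7) for $j=0,\dots,j_0$ in turn, conditioning each time on the higher levels. Finally,

$$F_{j_0+1}\le C(\varepsilon8^{-3j_0}+\varepsilon^28^{-j_0})\le C\varepsilon^{5/2},$$

and this function vanishes for $|y|>C\varepsilon^{-1/2}$. □

#### 7.3.3 Proof of Theorem 2

We may assume $L\le1$. We choose small constants in the order $c_1,\theta,c_2,\varepsilon_0$. Let $J$ be the largest integer such that

$$u:=\gamma2^J\le c_1n^{-1/2},\qquad J\le\frac{c_2\,\varepsilon^{-r}}{\log^2(1/\varepsilon)}.$$

Recall that $\gamma=\sqrt{\varepsilon/m}$ and $m\ge n$. For small $\varepsilon_0$ we have $J\ge2$ and

$$u\ge\frac{c_1}2\min\Big\{n^{-1/2},\ m^{-1/2}\exp\Big(\frac{c_2\,\varepsilon^{-r}}{2\log^2(1/\varepsilon)}\Big)\Big\},\qquad\varepsilon^rJ\log^2J\le Cc_2.\tag{8}$$

In particular $u\ge c_1m^{-1/2}/2$. We first prove that $\mathcal M\ge cu$.

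**1) The distributions.** Place $q=\lfloor1/(2u)\rfloor$ consecutive intervals of length $u$ in $[1/2,1]$. Small $c_1$ ensures $q\ge50$. For $\omega\in\{0,1\}^q$, let $G_\omega$ be a symmetric tent of height $\omega_iLu/4$ on the $i$-th interval, and zero elsewhere. Put $g=g_c$ if $K=2$, and $g=g_c+g_f$ if $K\ge3$. Define

$$H(x_1)=\tfrac12+G_\omega(x_1)+\gamma\,g\big((x_1-\tfrac12)/\gamma\big).$$

For small $\theta$ and $\varepsilon_0$, the function $H$ is $L$-Lipschitz, and

$$\gamma\|g\|_\infty+3\gamma\le\theta u+(\theta+3\sqrt\varepsilon)m^{-1/2}\le Lu/40.\tag{9}$$

Let $\tau(x_1)=(L/4)(1/2-x_1)_+$. The following table specifies each component by its vertical range and a constant intensity. The function $\tau$ gives the thin component area at least $L/32$.

| Case | Vertical ranges | Intensities | $\psi$ on $(0,1),(1,2),(2,3)$ |
|---|---|---|---|
| $K=2$, positive | $[0,H]$, $[H+\gamma,1]$ | $1,1$ | $-1,0,0$ |
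| $K=2$, negative | $[0,H+\gamma]$, $[H,1]$ | $1,1$ | $1,0,0$ |
| $K\ge3$, positive | $[0,H]$, $[H+\gamma,H+2\gamma+\tau]$, $[H+3\gamma+\tau,1]$ | $1,3,1$ | $-1,2,-1$ |
| $K\ge3$, negative | $[0,H+\gamma]$, $[H,1]$, $[H+2\gamma,7/8]$ | $1,\frac12,\frac12$ | $\frac12,-\frac12,0$ |

With $\psi=0$ outside $[0,3]$, the total intensity is

$$\widetilde p_H(x)=\widetilde p_0(x)+\mathbf 1\{x_1\ge1/2\}\,\psi\big((x_2-H(x_1))/\gamma\big).$$

Here $\widetilde p_0$ does not depend on $H$ and equals one on $[1/2,1]\times[1/4,3/4]$. The masses $Z=\int\widetilde p_H$ and $Z_0=\int\widetilde p_0$ do not depend on $H$, and lie in $[1/2,3]$. Set $p_H=\widetilde p_H/Z$ and $p_0=\widetilde p_0/Z_0$. Note that $\int\psi=0$ when $K\ge3$.

On the first component, let $Y$ be uniform on $[-1,1]$. On the others, let it have density $(1+y/2)/2$ on $[-1,1]$, with mean $1/6$. Every component is uniform, with area and weight bounded below in terms of $L$. These distributions thus belong to $\mathcal P_K(\gamma)$ for nondegenerate constants, and have exactly the prescribed margin.

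**2) Information in the locations.** Fix $\omega$, and put $N=n+m$ and $R=1/(2\gamma)$. Let $g'$ be an independent copy of $g$, giving the curve $H'$ with the same $\omega$. With $\Phi$ the autocorrelation of $\psi$,

$$0\le\int\frac{p_Hp_{H'}}{p_0}=1-\frac{(Z-Z_0)^2}{Z^2}+\frac{Z_0\gamma^2}{Z^2}\int_0^R\Phi(g-g')\,dt.$$

Let $P_\omega^X$ be the law of all $N$ locations, averaged over $g$. With $\varepsilon_1=NZ_0\gamma^2/Z^2\le C\varepsilon$, it follows that

$$1+\chi^2(P_\omega^X\|p_0^{\otimes N})=\mathbb E\Big(\int\frac{p_Hp_{H'}}{p_0}\Big)^N\le\mathbb E\exp\Big(\varepsilon_1\int_0^R\Phi(g-g')\,dt\Big).\tag{10}$$

Put $V=g_c-g'$. If $K=2$, use $\Phi(y)\le\mathbf 1\{|y|\le1\}$. If $K\ge3$, average over $g_f$ by Lemma 4. Since $V$ is $1$-Lipschitz, we can replace the resulting integral by a sum over integers after widening the indicator by one. In both cases, (10) is at most

$$e\cdot\mathbb E\exp\sum_{t=1}^{(q+1)2^J}\Gamma(g_c(t)-g'(t)),\qquad 0\le\Gamma\le\tfrac12,\quad\|\Gamma\|_1\le C\varepsilon^r,$$

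for a deterministic function $\Gamma$.

Condition on $g'$, and split the sum into $q+1$ block sums $S_k$, each of length $2^J$. The even blocks are independent, as are the odd blocks. Within one block, condition also on the coefficients at its left endpoint and absorb their contribution into the function $h$ of Lemma 3. Since $e^{2\Gamma}\le1+4\Gamma$, that lemma and (8) give $\mathbb Ee^{2S_k}\le e^{1/25}$ for small $c_2$. Cauchy–Schwarz between even and odd blocks now yields

$$\mathrm{KL}(P_\omega^X\|p_0^{\otimes N})\le\log(1+\chi^2)\le1+\frac{q+1}{50}\le\frac{3q}{50}.\tag{11}$$

**3) Information in the labels.** Outside the band $\{x_1\ge1/2,\ |x_2-1/2|\le u\}$, the conditional law of $Y$ does not depend on $H$. Define a reference law $Q$ with locations drawn from $p_0$, this common label law outside the band, and uniform labels inside it.

The band has probability at most $6u$, and the conditional divergence of a label in it is at most one. By the chain rule and convexity, the labels add at most $6nu\le24c_1^2q$ to (11). For small $c_1$, the law $P_\omega$ of all the data therefore satisfies

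$$\mathrm{KL}(P_\omega\|Q)\le q/10\qquad\text{for every }\omega.$$

**4) From information to risk.** Draw $\omega$ uniformly. Its bits are independent, so

$$\sum_iI(\omega_i;\text{data})\le I(\omega;\text{data})\le q/10.$$

By Fano's and Pinsker's inequalities, an estimator of $\omega_i$ with error probability $\delta_i$ satisfies $2(1/2-\delta_i)^2\le I(\omega_i;\text{data})$. By Jensen's inequality, any estimator of $\omega$ thus makes at least $q/4$ errors in expectation.

Let $E_i$ be the rectangle over the middle half of the $i$-th interval, with vertical range $(1/2+Lu/20,\ 1/2+Lu/10)$. It has area $Lu^2/40$, and $p_H\ge1/3$ on it. By (9), whatever the value of $g$, we have $f^*=1/6$ on $E_i$ if $\omega_i=0$, and $f^*=0$ there if $\omega_i=1$.

Given any learner, estimate $\omega_i$ by comparing the average of $\widehat f$ on $E_i$ with $1/12$. Each error forces a squared loss of at least $cu^2$ on $E_i$. Hence $\mathcal M\ge cqu^2\ge cu$.

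Finally, fix $H\equiv1/2$ and vary only $f_1$, on a fixed square inside the first component and away from the others. Use the label density $(1+3f_1(x)y)/2$ with $|f_1|\le1/6$. The divergence between two such label laws is at most a constant times the squared difference of their means, and the unlabeled data carry no information about $f_1$. The standard Hölder regression bound [15, Chapter 2], with bumps of width $n^{-1/(2\alpha+2)}$, gives $\mathcal M\ge cn^{-\alpha/(\alpha+1)}$. This last argument needs only that $\gamma$ is below a fixed constant, so it covers every row of Table 1. Together with (8), the two lower bounds prove the theorem. ■
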